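# QUADRATIC CONVERGENCE WITHOUT NONSINGULARITY FOR VARIATIONAL INEQUALITIES DEFINABLE IN POLYNOMIALLY BOUNDED STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua and Hien [*SIAM J. Optim.*, 25 (2015), pp. 1034–1063] proved superlinear convergence of a smoothing Newton method for monotone variational inequalities over definable sets, assuming uniformly nonsingular Newton systems. We study when a fast rate is possible without such an assumption. We give a derivative-free algorithm that converges Q-quadratically, with a bounded number of evaluations per iteration, on every solvable problem whose closed convex set and continuous map are definable in a polynomially bounded o-minimal structure. The map need not be monotone or Lipschitz, and the solutions need not be isolated. The algorithm uses exact real arithmetic, and its cost per iteration depends on the problem and is too large for practical use. Conversely, consider any o-minimal expansion of $\mathbb R_{\rm an}$ that is not polynomially bounded. We prove that no deterministic method using values and Jacobians has R-linearly convergent iterates on all its $C^1$ monotone problems in the plane with a unique solution.

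**Key words.** variational inequalities, quadratic convergence, singular solutions, o-minimal structures, oracle complexity

**AMS subject classifications.** 90C33, 65K15, 03C64

## 1. Introduction

Given a nonempty closed convex set $X\subseteq\mathbb R^n$ and a continuous map $F:\mathbb R^n\to\mathbb R^n$, the variational inequality $VI(X,F)$ asks for a point $x\in X$ with
$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in X.$$
Its solutions are the zeros of the *natural residual*
$$\psi(x)=\|x-\Pi_X(x-F(x))\|,$$
where $\Pi_X$ is the Euclidean projector onto $X$.

Chua and Hien [2] extended the smoothing Newton method of Hayashi, Yamashita, and Fukushima [4] to general convex sets. Their main result [2, Theorem 4.3] has a global and a local part. If $F$ is differentiable, locally Lipschitz, and monotone, and the solution set is nonempty and bounded, then the iterates accumulate at a solution. If also $F$ is semismooth, the barrier used for smoothing has a definable gradient, and the Newton matrices are uniformly nonsingular, then convergence is superlinear. The order is $1+\gamma$ for some $\gamma>0$ when the structure is polynomially bounded and $F$ is semismooth of positive order.

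Several substitutes for nonsingularity are known. Charisopoulos and Davis [1] use a Lipschitz error bound. Lee and Wright [6] treat generalized equations with a smooth single-valued part under a Hölder error bound of exponent greater than $1/2$. For isolated zeros of polynomial systems, deflation restores quadratic convergence by means of higher derivatives [9]. Karapetyants, Kolmogorov, and Zapata [5] obtain superlinear convergence from values and Jacobians at isolated analytic zeros of corank one. Mohammad-Nezhad, Sampourmahani, and Terlaky [12] handle semidefinite programs without strict complementarity under a predictor regularity condition. The last three approaches rest on analytic or Puiseux expansions, which general definable functions lack.

Our first contribution, Theorem 4.2, removes nonsingularity when both $X$ and $F$ are definable near the solution in any polynomially bounded structure. This covers semialgebraic sets, power cones with real exponents, and real analytic maps. We use a new local iteration, which converges Q-quadratically and evaluates only $\psi$. It can be started from the iterates of [2]. If it is started from a dense sequence instead, the global hypotheses of [2] reduce to the existence of a solution. The gain lies in the hypotheses and not in efficiency: an iteration searches all computations of a fixed length, in the spirit of Levin's universal search [8]. The substance of the theorem is that a fixed length suffices.

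Our second contribution, Theorem 5.2, shows that nonsingularity cannot simply be dropped in $\mathbb R_{\rm an,exp}$, whatever deterministic method is used. Among o-minimal expansions of $\mathbb R_{\rm an}$, the two theorems give a dichotomy. Either quadratic convergence is attainable on all solvable problems, or not even linear convergence is.

Section 2 collects facts on definable functions. Section 3 shows that a computation of bounded length reduces the residual to any prescribed power of itself. Section 4 presents the algorithm, and section 5 proves the lower bound.

**1.1. Notation.** The norm $\|\cdot\|$, balls, and distances refer to the maximum norm. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. A set or map is *definable near* $x$ if its restriction to some closed ball centered at $x$ is definable. Arithmetic operations, comparisons, $\exp$, $\log$, and evaluations of $\psi$ are exact.

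## 2. Background

**2.1. Polynomially bounded structures.** We use cell decomposition, uniform finiteness, and dimension theory for o-minimal structures on the real field; see [15, 16]. A structure is *polynomially bounded* if every definable function of one variable is $O(x^N)$ at $+\infty$ for some $N$. Examples are the semialgebraic sets, the globally subanalytic sets $\mathbb R_{\rm an}$, and the expansion $\mathbb R_{\rm an}^{\mathbb R}$ by real powers. In sections 2–4, "definable" refers to a fixed polynomially bounded structure.

**Proposition 2.1** (see [10, Proposition 5.2] and [16, section 4]).

1. *Let $H:Y\times(0,\epsilon)\to\mathbb R$ be definable. There are finitely many definable powers $\delta^\alpha$ such that, for each $p\in Y$, either $H(p,\cdot)$ vanishes near $0$ or one of the quotients $H(p,\delta)/\delta^\alpha$ has a finite nonzero limit as $\delta\downarrow0$.*
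2. *A continuous definable function $f$ on a compact set is Hölder continuous. If $g$ is another such function and vanishes wherever $f$ does, then $|g|\le C|f|^\kappa$ for some $C,\kappa>0$.*

In particular, a definable function of $\delta$ that tends to $0$ is $O(\delta^\eta)$ for some $\eta>0$, and a positive one exceeds some power $\delta^L$ near $0$.

**Theorem 2.2** (preparation theorem [17]). *Let $q_1,q_2:\mathbb R^d\times\mathbb R\to\mathbb R$ be definable. Then $\mathbb R^{d+1}$ is covered by finitely many definable sets $S$, on each of which*
$$q_i(\xi,y)=a_i(\xi)\,|y-\theta_S(\xi)|^{\lambda_i}u_i(\xi,y),\qquad |u_i-1|<\tfrac12,\qquad y\ne\theta_S(\xi).$$
*Here $a_i$, $\theta_S$, $u_i$, and the powers $r^{\lambda_i}$ are definable and depend on $S$.*

**2.2. Monomial approximation.** In the next lemma it is essential that $A$ does not depend on $\theta$ or $I$.

**Lemma 2.3.** *For $q_1,q_2$ as above there is a finite set $A\subset\mathbb R$ with the following property. Let $P\subseteq\mathbb R^d$, $\delta:P\to(0,1)$, and $\theta:P\to\mathbb R$ be definable, and let $I\subset(0,\infty)$ be a nonempty open interval. Then $P$ has a finite definable partition such that, on each piece, there are rationals $b\in I$ and $\eta>0$, exponents $\alpha_i\in A$, and definable functions $a_i$ with*
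$$q_i(\xi,\theta+r)=a_i(\xi)\,r^{\alpha_i}u_i(\xi,r),\qquad r^l\partial_r^l(u_i-1)=O(\delta^\eta)\quad(0\le l\le4).$$
*This holds uniformly for small $\delta=\delta(\xi)$ and $\delta^{b+\eta}\le r\le\delta^{b-\eta}$, with $u_i$ of class $C^4$ in $r$.*

*Proof.* Let $A$ consist of $0$ and the exponents in Theorem 2.2. Take a nondegenerate closed interval $J\subset I$ with rational endpoints, and write $\delta^J=\{\delta^b:b\in J\}$.

Suppose $W(\xi)$ is a definable family of finite sets. Their sizes are bounded by some $L$. Among $L+1$ disjoint subintervals $J'$ of $J$, at least one satisfies $\delta^{J'}\cap W(\xi)=\emptyset$. So, after partitioning $P$ and shrinking $J$, we may assume that $\delta^J$ avoids $W(\xi)$.

Apply this to the distances from $\theta(\xi)$ to the centers $\theta_S(\xi)$ and to the boundary points of the fibers $S_\xi$. After a further partition, $\theta+\delta^J$ lies in the fiber of one fixed $S$, and $|\theta-\theta_S|$ is either always below or always above $\delta^J$. Replace $J$ by its middle third. Then $|\theta+r-\theta_S|$ equals $r(1+o(1))$ in the first case and $|\theta-\theta_S|(1+o(1))$ in the second. Thus $q_i=\bar a_i(\xi)r^{\alpha_i}\bar u_i$, with $\alpha_i\in A$, definable $\bar a_i,\bar u_i$, and $1/4\le\bar u_i\le2$ for small $\delta$.

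Put $w_{il}=(r\partial_r)^l\bar u_i$. By cell decomposition and a second avoidance step, we may assume that for each $\xi$ the function $\bar u_i$ is $C^5$ on $\delta^J$ and each $w_{il}$, $l\le5$, has constant sign there. Then $|w_{il}|$ is monotone for $l\le4$. If $w_{i,l-1}$ is bounded, so is the integral of $|w_{il}|$ with respect to $\log r$. Hence $w_{il}=O(1/|\log\delta|)$ on the middle third of $J$.

Passing to the middle third four times, we get $w_{il}\to0$ uniformly for $1\le l\le4$. The supremum of $|w_{il}|$ at a given value of $\delta$ is definable, so it is $O(\delta^{2\eta})$ for a small rational $\eta>0$. Let $b$ be the midpoint of $J$. Then $a_i=\bar a_i\bar u_i(\xi,\delta^b)$ and $u_i=\bar u_i/\bar u_i(\xi,\delta^b)$ have the required properties. ∎

## 3. Reduction of the residual in a bounded number of operations

For a real vector $v$, let $S_0(v)$ consist of $1$ and the coordinates of $v$. Obtain $S_{m+1}(v)$ by adding to $S_m(v)$ all the numbers
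$$a\pm b,\quad ab,\quad a/b,\quad e^a,\quad\log a,\quad\psi(x)\qquad\big(a,b\in S_m(v),\ x\in S_m(v)^n\big)$$
that are defined. The cost of forming $S_m(v)$ is bounded in terms of $m$, $n$, and the length of $v$. Each rational lies in $S_m(v)$ for an $m$ independent of $v$. Moreover,
$$S_l(v')\subseteq S_{m+l}(v)\quad\text{if the coordinates of $v'$ lie in }S_m(v).\tag{3.1}$$

Throughout this section, $x^\circ$ is a solution with the following property.

**(D)** On a closed ball $U$ centered at $x^\circ$ there is a continuous definable $\varphi\ge0$ with $\varphi(x^\circ)=0$ and $\psi-\varphi=O(\varphi^{1+\gamma_0})$ for some $\gamma_0>0$.

Shrink $U$ so that $\varphi/2\le\psi\le2\varphi$. Let $U'$ be the concentric ball of half the radius, and let $Z$ be the zero set of $\varphi$ in $U'$. By Proposition 2.1 there is $\kappa\in(0,1]$ with
$$|\varphi(x)-\varphi(x')|\lesssim\|x-x'\|^\kappa\ \text{ on }U,\qquad\operatorname{dist}(x,Z)\lesssim\varphi(x)^\kappa\ \text{ on }U'.\tag{3.2}$$
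Fix a positive integer $M$. From a point within $t$ of $p\in Z$, we aim to reach
$$E(p,t)=\{x\in U:\ \|x-p\|\le(5t)^{1/4},\ \varphi(x)\le t^M\}.$$

**3.1. Gauges.** Choose $\delta_0\in(0,1)$ with $\delta_0^{1/4}$ less than the radius of $U'$. For $1\le j\le n$, let $P_j$ be the set of $\xi=(p,z)\in Z\times\mathbb R^j$ with
$$0<\delta:=z_1-p_1<\delta_0,\qquad|z_i-p_i|\le\delta^{1/4}\quad(2\le i\le j).$$
An *input* for $\xi$ is a pair $(t,\bar x)\in\mathbb R\times\mathbb R^n$ with $\|\bar x-p\|\le t\le\delta\le5t$. All estimates below are for small $\delta$ and are uniform in $\xi$ and the input.

**Definition 3.1.** Let $P\subseteq P_j$ be definable. A quantity $u$, depending on $\xi\in P$ and possibly on the input, is *computable with error $O(e)$* if there is an $m$ such that $S_m(t,\bar x,z)$ contains a number $u+O(e)$ whenever $S_m(t,\bar x,z)^n$ misses $E(p,t)$.

A *gauge* on $P$ is a definable function $h$ such that, for some $N\ge1$ and rational $\gamma>0$, we have $\delta^N\le h\le\delta^{1/N}$ and $h$ is computable with error $O(\delta^\gamma h)$.

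By (3.1), finitely many computations can be chained. We never need to recognize the right element of $S_m$. Consequently, gauges on the pieces of a finite definable partition combine into a gauge on the whole set.

The next lemma eliminates one variable. It uses Schröder's iteration [14] to locate the center of an approximate monomial. Either the center can be refined by a fixed power of $\delta$, or the obstruction to refining it supplies a gauge. Schröder's iteration plays a related role in locating clusters of analytic zeros [3]. Estimating exponents from ratios of samples is standard in homotopy endgames; see [5].

**Lemma 3.2.** *If $1\le j<n$ and $P_{j+1}$ has a gauge, then so does $P_j$.*

*Proof.* Write points of $P_{j+1}$ as $(\xi,y)$ with $\xi\in P_j$. The two points have the same $\delta$ and the same inputs. Let $g$ be a gauge on $P_{j+1}$ with constants $N,\gamma$, extended by $1$ elsewhere. We suppress $\xi$ and use primes for derivatives in $y$. Put
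$$\ell=\log g,\qquad\Gamma=y+\frac{\ell'}{\ell''},\qquad D=\Gamma'=2-\frac{\ell'\ell'''}{(\ell'')^2},$$
with $\Gamma=D=0$ where these formulas are undefined. Both functions are definable, because $\ell'=g'/g$.

Let $A$ be given by Lemma 2.3 for $g$ and $D$, and let $\alpha_0\in(0,1]$ be a lower bound for its positive elements. Fix a rational $\sigma$ with $0<\sigma\le\min\{\gamma/8,\alpha_0/4\}$, and set $b_k=1+k\sigma/2$. We prove the following for all integers $k\ge0$.

> *Claim $k$.* Let $P\subseteq P_j$ and $\theta:P\to\mathbb R$ be definable. If $\theta=p_{j+1}+O(\delta^{1/2})$ and $\theta$ is computable with error $O(\delta^{b_k})$, then $P$ has a gauge.

The lemma is Claim $0$ with $\theta=p_{j+1}$, which is approximated by $\bar x_{j+1}$. We show that Claim $k$ holds for large $k$, and that it always follows from Claim $k+1$.

(1) *Recovering coefficients.* Apply Lemma 2.3 with $I=(b_k-\sigma/2,b_k)$, and work on one piece. There $b>1/2$ and
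$$g(\theta+r)=a\,r^\alpha u,\qquad D(\theta+r)=c\,r^\beta v,$$
with $\alpha,\beta\in A$ and $u,v$ as in that lemma. We may assume $\eta\le\min\{b_k-b,\sigma\}$.

Let $\tilde\theta$ be a computed approximation of $\theta$. Put $\rho=t^b\asymp\delta^b$ and $y_i=\tilde\theta+i\rho$ for $i=1,2$. Then $y_i-\theta=i\rho(1+O(\delta^\eta))$. Every $y=\theta+O(\rho)$ satisfies $(\xi,y)\in P_{j+1}$. We can therefore compute approximations of $g(y_i)$ of the form
$$\tilde g_i=a(i\rho)^\alpha(1+O(\delta^\eta)).$$
They give
$$\tilde\alpha:=\log_2(\tilde g_2/\tilde g_1)=\alpha+O(\delta^\eta),\qquad\tilde g_1\rho^{-\tilde\alpha}=a(1+O(\delta^{\eta/2})).$$
Thus $a$ and $1/a$ are computable with relative error $O(\delta^{\eta/2})$. The same holds for $|c|$ and $1/|c|$, provided that $c\ne0$ and $D(y_1),D(y_2)$ are computable with relative error $O(\delta^\eta)$.

(2) *The cases $\alpha\le0$ and $\alpha b>N$.* The bounds on $g$ give
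$$\delta^{N-\alpha b}\lesssim a\lesssim\delta^{1/N-\alpha b}.$$
So $a$ is a gauge if $\alpha\le0$, and $1/a$ is a gauge if $\alpha b>N$. One of these cases must occur once $\alpha_0(b_k-\sigma/2)>N$. This proves Claim $k$ for large $k$.

(3) *Computing $\Gamma$ and $D$.* From now on $\alpha>0$. At $y=\theta+r$ with $r\asymp\rho$,
$$r\ell'=\alpha+O(\delta^\eta),\quad r^2\ell''=-\alpha+O(\delta^\eta),\quad r^3\ell'''=2\alpha+O(\delta^\eta),\quad r^4\ell''''=O(1).$$
In particular, the formulas for $\Gamma$ and $D$ apply, and $D=O(\delta^\eta)$.

At computed points, $\ell$ is computable with error $O(\delta^\gamma)$. Forward differences with spacing $\rho t^{\gamma/4}$ therefore give $\rho^l\ell^{(l)}(y_i)$, for $l=1,2,3$, with error
$$O(\delta^{\gamma/4}+\delta^{\gamma-l\gamma/4})=O(\delta^{2\sigma}).$$
Hence $\Gamma(y_1)$ is computable with error $O(\delta^{b+2\sigma})$, and $D(y_i)$ with error $O(\delta^{2\sigma})$. Note also that $|D(\theta+r)|\asymp|D(\theta+\delta^b)|$ for $r\asymp\rho$. We split the piece into two definable parts.

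(4) *The part where $|D(\theta+\delta^b)|\ge\delta^\sigma$.* Here $D(y_i)$ is computable with relative error $O(\delta^\sigma)$, so (1) applies to $c$. Moreover,
$$\delta^{\sigma-\beta b}\lesssim|c|\lesssim\delta^{\eta-\beta b}.$$
If $\beta\le0$, then $|c|$ is a gauge. If $\beta>0$, then $\beta b\ge\alpha_0/2\ge2\sigma$, and $1/|c|$ is a gauge.

(5) *The part where $|D(\theta+\delta^b)|<\delta^\sigma$.* Here $\Gamma'=O(\delta^\sigma)$ between $\theta+\delta^b$ and $y_1$. The definable function $\theta^+=\Gamma(\theta+\delta^b)$ therefore equals $\Gamma(y_1)+O(\delta^{b+\sigma})$. Since $b+\sigma>b_{k+1}$, it is computable with error $O(\delta^{b_{k+1}})$. Also $\theta^+-\theta=O(\delta^b)=O(\delta^{1/2})$. Claim $k+1$ now supplies a gauge. ∎

**Proposition 3.3.** *There are an integer $m$ and a definable $\tau:Z\to(0,1)$ such that $S_m(t,\bar x)^n$ meets $E(p,t)$ whenever $p\in Z$, $0<t<\tau(p)$, and $\|\bar x-p\|\le t$.*

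*Proof.* We first check that $g=\varphi(z)+\delta^{M+1}$ is a gauge on $P_n$. The size bounds follow from $\varphi(z)\lesssim\delta^{\kappa/4}$. If $z\notin E(p,t)$, then $\varphi(z)>t^M\ge(\delta/5)^M$, so $g=\varphi(z)(1+O(\delta))$. By (D), $\psi(z)=\varphi(z)(1+O(\delta^{\gamma_0\kappa/4}))$. Thus $\psi(z)$ approximates $g$ as required.

Repeated use of Lemma 3.2 gives a gauge $h$ on $P_1$. By Proposition 2.1, $h(p,p_1+\delta)$ is asymptotic to $a(p)\delta^{\alpha(p)}$, where $a>0$ is definable and $\alpha$ takes finitely many values. These values are positive because $h\to0$. Apply Proposition 2.1 again, to $h/(a\delta^\alpha)-1$. We obtain a rational $\eta>0$ and a definable $\tau:Z\to(0,1)$ with
$$|h/(a\delta^\alpha)-1|\le\delta^\eta\qquad\text{for }0<\delta<5\tau(p).$$
Take $\eta$ no larger than the constant $\gamma$ of $h$. Below we decrease $\tau$ whenever $t$ has to be small.

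Let $s_l=\bar x_1+3t+l\,t^{1+\eta/4}$ for $l=0,1,2$. Then $(t,\bar x)$ is an input for each $(p,s_l)$. Unless we meet $E(p,t)$, we can therefore compute the three values of
$$\ell_0(s)=\log a+\alpha\log(s-p_1)$$
at $s_0,s_1,s_2$ with error $O(t^\eta)$. Differences give $t\ell_0'(s_0)$ and $t^2\ell_0''(s_0)$ with error $O(t^{\eta/4})$. Both quantities have absolute value $\asymp1$, and
$$p_1=s_0+\ell_0'(s_0)/\ell_0''(s_0).$$
So we obtain $p_1$ with error $O(t^{1+\eta/4})$.

The same argument applies to every coordinate. Hence there are $m_1$, a rational $\eta'>0$, and a common $\tau$ such that $S_{m_1}(t,\bar x)^n$ either meets $E(p,t)$ or contains a point $\bar x'$ within $t'=t^{1+\eta'}$ of $p$. Repeat from $(t',\bar x')$, noting that $E(p,t')\subseteq E(p,t)$. After a fixed number of repetitions we have either met $E(p,t)$ or come within $t^{(M+1)/\kappa}$ of $p$. By (3.2), such a point lies in $E(p,t)$. ∎

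**3.2. Uniformity along the solution set.** The threshold $\tau$ need not be bounded away from zero. An induction on dimension removes it.

**Theorem 3.4.** *Under* (D) *there is $c>0$ with the following property. For every $M$ there are an integer $m$ and a neighborhood $V$ of $x^\circ$ such that, for each $\bar x\in V$, some $x\in S_m(\bar x)^n$ satisfies*
$$\|x-\bar x\|\le\psi(\bar x)^c,\qquad\psi(x)\le\psi(\bar x)^M.$$

*Proof.* We claim that for every compact definable $Y\subseteq Z$ and every $M$ there are $m$ and $c_0>0$ such that, for all small $t>0$,
$$\operatorname{dist}(\bar x,Y)\le t\ \Longrightarrow\ \exists x\in S_m(t,\bar x)^n\cap U:\ \|x-\bar x\|\le t^{c_0},\ \varphi(x)\le t^M.\tag{3.3}$$
We use induction on $\dim Y$, the empty set being trivial.

Take $\tau$ from Proposition 3.3. Let $Y'$ be the closure of the set of discontinuities of $\tau|_Y$, so that $\dim Y'<\dim Y$. The definable function
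$$s\mapsto\inf\big(\{1\}\cup\{\tau(p):p\in Y,\ \operatorname{dist}(p,Y')\ge s\}\big)$$
is positive by compactness. It therefore exceeds $s^L$ for some positive integer $L$ and all small $s$.

Choose $p\in Y$ with $\|\bar x-p\|\le t$. If $\operatorname{dist}(p,Y')\ge t^{1/L}$, then $t<\tau(p)$, and Proposition 3.3 gives the required point with $c_0=1/5$. Otherwise $\operatorname{dist}(\bar x,Y')\le t^{1/(2L)}$, and we apply the induction hypothesis to $Y'$ with $t^{1/(2L)}$ and $2LM$ in place of $t$ and $M$. This proves (3.3).

By (3.2), there is an integer $N$ with $\operatorname{dist}(\bar x,Z)\le t:=\psi(\bar x)^{1/N}$ near $x^\circ$. Apply (3.3) with $Y=Z$ and $M=3N$, or take $x=\bar x$ if $\psi(\bar x)=0$. For fixed $m_1$ and $c_1>0$, we get $x\in S_{m_1}(\bar x)^n$ with
$$\|x-\bar x\|\le\psi(\bar x)^{c_1},\qquad\psi(x)\le2\psi(\bar x)^3\le\psi(\bar x)^2.$$
For $\bar x$ close enough to $x^\circ$, this step can be repeated, and the total displacement is at most $2\psi(\bar x)^{c_1}$. Repeating it $j$ times, where $2^j\ge M$, proves the theorem with $c=c_1/2$. ∎

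## 4. A quadratically convergent algorithm

The algorithm needs no knowledge of the structure or of the constants above. When it makes too little progress, it restarts with a larger depth $m$.

**Algorithm 4.1.**

*Inputs:* Starting points $v_1,v_2,\ldots\in\mathbb R^n$, generated as needed.

Set $m=1$, and stop as soon as an iterate has zero residual.

- *Step 1.* Set $k=0$, $x_0=v_m$, and $\Delta_0=1/(4+|\log\psi(x_0)|)$.
- *Step 2.* Let $x_{k+1}$ minimize $\psi$ over the finite set $\{x\in S_m(x_k)^n:\|x-x_k\|\le\Delta_k\}$.
- *Step 3.* If $\psi(x_{k+1})\le\psi(x_k)/2$, set $\Delta_{k+1}=\|x_{k+1}-x_k\|^2$, increase $k$ by one, and go to Step 2. Otherwise increase $m$ by one and go to Step 1.

**Theorem 4.2.** *Let $X$ be nonempty, closed, and convex, and let $F$ be continuous. Suppose that $\{v_m\}$ accumulates at a solution $x^\circ$, that $X$ is definable near $x^\circ$ in a polynomially bounded o-minimal structure $\mathcal O$, and that either*

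1. *$F$ is definable near $x^\circ$ in $\mathcal O$, or*
2. *there are a continuous map $F_0$, definable near $x^\circ$ in $\mathcal O$, and exponents $\nu'>\nu>0$ such that, as $x\to x^\circ$,*
$$\|x-x^\circ\|^\nu=O(\psi(x)),\qquad F(x)-F_0(x)=O(\|x-x^\circ\|^{\nu'}).$$

*Then Algorithm 4.1 restarts only finitely often. Either it stops at a solution, or the iterates of its last run converge to a solution $x^*$ with*
$$\|x_{k+1}-x^*\|\le3\|x_k-x^*\|^2\qquad\text{for all }k.$$
*The numbers of operations and of evaluations of $F$ and $\Pi_X$ per iteration are bounded. Hence an iterate within $\epsilon$ of $x^*$ is found with $O(\log\log(1/\epsilon))$ of them, where the constant depends on the problem and on $\{v_m\}$.*

*Proof.* We first verify (D). In case 1, put $F_0=F$. In both cases let
$$\varphi(x)=\|x-\Pi_X(x-F_0(x))\|.$$
As $x\to x^\circ$, the projection tends to $x^\circ$. It therefore coincides with the projection onto the intersection of $X$ with a small ball, so $\varphi$ is definable near $x^\circ$. In case 1, $\psi=\varphi$. In case 2, $\psi-\varphi=O(\|F-F_0\|)=O(\psi^{\nu'/\nu})$. Then $\psi\asymp\varphi$, and (D) follows.

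Within any run, the steps $d_k=\|x_{k+1}-x_k\|$ satisfy
$$d_0\le\Delta_0\le\tfrac14,\qquad d_{k+1}\le d_k^2\le d_k/4.\tag{4.1}$$
Thus the run stays within $2\Delta_0$ of its starting point.

If $x,x'\in U$ and $\psi(x')\le\psi(x)/8$, then $\varphi(x)-\varphi(x')\ge\psi(x)/4$. By (3.2), there is an $N$ such that, near $x^\circ$,
$$\psi(x')\le\psi(x)/8\ \Longrightarrow\ \|x'-x\|\ge\psi(x)^N.\tag{4.2}$$
Take $c$ from Theorem 3.4 and apply that theorem with $M\ge\max\{2,2N/c\}$. This gives a depth $m_0$ and a neighborhood $V$. Shrink $V$ so that (4.2) and $\psi\le1/8$ hold on it.

Suppose there are infinitely many restarts. Along a subsequence with $v_m\to x^\circ$, the radius $\Delta_0$ tends to zero more slowly than any positive power of $\psi(v_m)$. So some run with $m\ge m_0$ stays in $V$ and has $\Delta_0\ge\psi(x_0)^c$.

In that run, whenever $\Delta_k\ge\psi(x_k)^c$, the point given by Theorem 3.4 is admissible in Step 2. Hence $\psi(x_{k+1})\le\psi(x_k)^M\le\psi(x_k)/8$. The step is accepted, and (4.2) gives
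$$\Delta_{k+1}\ge\psi(x_k)^{2N}\ge\psi(x_k)^{Mc}\ge\psi(x_{k+1})^c.$$
By induction the run never restarts, a contradiction.

If the last run is infinite, it converges by (4.1). Its limit $x^*$ is a solution because $\psi(x_k)\to0$. Again by (4.1),
$$\|x_{k+1}-x^*\|\le\tfrac43d_k^2\le\tfrac13d_k,\qquad\text{so}\qquad\|x_k-x^*\|\ge\tfrac23d_k.$$
These inequalities give the quadratic estimate. Finally, $\|x_k-x^*\|\le\frac43\,4^{-2^k}$, and $m$ is constant during the last run. ∎

**Corollary 4.3.** *Let $X$ and the continuous map $F$ be definable near each solution in a polynomially bounded o-minimal structure. The conclusions of Theorem 4.2 hold in each of the following cases.*

1. *The assumptions of the global part of* [2, Theorem 4.3] *hold, and $v_m$ is the $x$-component of the $m$th iterate of* [2, Algorithm 4.2]*, the last iterate being repeated if that algorithm stops.*
2. *$VI(X,F)$ has a solution, and $\{v_m\}$ enumerates $\mathbb Q^n$.*

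*Proof.* In both cases $\{v_m\}$ accumulates at a solution. ∎

**Remark 4.4.** Case 2 of Theorem 4.2 admits maps that are not definable. It covers every $C^\infty$ map with an error bound $\|x-x^\circ\|^\nu=O(\psi(x))$, for any $\nu$, by taking a Taylor polynomial as $F_0$.

It also covers the order-$(1+\gamma)$ case of [2, Theorem 4.3] when the Newton matrices have bounded inverses throughout a neighborhood. Indeed, [2, Proposition 3.7] then gives $\nu=1$ on letting the smoothing parameters tend to zero. If $F$ is differentiable and $\gamma'$-order semismooth, the derivative of $s\mapsto(F(x^\circ+sh)-F(x^\circ))/s$ is $O(s^{\gamma'-1}\|h\|^{1+\gamma'})$. Integration shows that the linearization of $F$ serves as $F_0$, with $\nu'=1+\gamma'$. Since [2] needs nonsingularity only along the iterates, its result for nondefinable $F$ is not wholly subsumed.

## 5. Structures that are not polynomially bounded

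Fix $X=[-1,1]^2$. A *method* is any deterministic rule that, from the values of $F$ and its Jacobian at $w_1,\ldots,w_k$, produces an estimate $\hat w_k$ and the next point $w_{k+1}$. We use a resisting oracle, as in [13].

Let $\Lambda=\{i+j\sqrt2:\ i,j\in\mathbb Z,\ i\ge2,\ j\ge0\}$. We consider real series
$$B(s)=a_0+\sum_{\lambda\in\Lambda}a_\lambda|s|^\lambda,\qquad\|B\|_*=|a_0|+\sum_{\lambda\in\Lambda}|a_\lambda|2^\lambda<\infty.$$
On $[-1,1]$, such a series is a restricted analytic function of $(|s|,|s|^{\sqrt2})$, and $|B'|\le\|B\|_*$.

The next lemma shows that $B(0)$ is hard to infer from values away from $0$. It is a quantitative relative of the fact that the origin lies outside the pluripolar hull of an irrational power curve [7].

**Lemma 5.1.** *Let $k$ be large and $d=1/\log k$. For any set of at most $k$ points in $[d,1]$ there is a series $B$ with $B(0)=1$, with $B=B'=0$ at these points, and with $\|B\|_*\le\exp(Ck/\sqrt{\log k})$, where $C$ is absolute.*

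*Proof.* Put $R=\lceil k^{1/2}(\log k)^{-1/4}\rceil$ and $K=R^2$. Let $\lambda_1<\dots<\lambda_K$ be the numbers $i+j\sqrt2$ with $R\le i,j<2R$. They are less than $5R$. They are at least $1/(3R)$ apart, because $|i^2-2j^2|\ge1$ for integers $(i,j)\ne(0,0)$.

Let $B_0(s)$ be $\prod_l(-\lambda_l)$ times the divided difference of $\lambda\mapsto s^\lambda$ at $0,\lambda_1,\ldots,\lambda_K$. Its constant term is $1$, and the coefficient of $s^{\lambda_l}$ has modulus at most
$$\frac{(15K)^{K-1}}{(l-1)!\,(K-l)!}.$$
Hence $\|B_0\|_*\le1+2^{5R}(30e)^K$.

For complex $s$ within $d/2$ of $[d,1]$, we have $|\log s|=O(\log\log k)$. For large $k$, the Hermite–Genocchi formula gives
$$|B_0(s)/s^2|\le(2/d)^2\,2^{5R}\,\frac{(5R|\log s|)^K}{K!}\le k^{-K/4}.$$
Let $H$ be the Hermite interpolant of $B_0/s^2$ at the given points, each taken twice. By Cauchy's estimates and Newton's interpolation formula,
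$$\|s^2H\|_*\le4k^{-K/4}\sum_{j<2k}(6/d)^j=o(1),$$
since $K\log k\ge k\sqrt{\log k}$. Take $B=B_0-s^2H$, extended evenly. ∎

**Theorem 5.2.** *For every method there is a monotone $C^1$ map $F:\mathbb R^2\to\mathbb R^2$, definable in $\mathbb R_{\rm an,exp}$, such that $VI(X,F)$ has a unique solution $w^*$ and*
$$\limsup_{k\to\infty}\|\hat w_k-w^*\|^{1/k}\ge1.$$

With the logarithmic barrier of the square, these problems satisfy every hypothesis of [2, Theorem 4.3] other than uniform nonsingularity.

*Proof.* (1) *The family of problems.* Fix a small absolute constant $\epsilon_0>0$. Call a triple $(B,V,W)$ *admissible* if $V(y)$ and $W(x,y)$ are holomorphic for $|x|,|y|<1/2$, are real for real arguments, and
$$\|B\|_*\le\epsilon_0,\qquad\sup|V-y|\le\epsilon_0,\qquad\sup|W-1-x^2|\le\epsilon_0.$$
Put
$$T(s)=s+B(s),\qquad h(s)=\exp(\exp(s^{-2})),\qquad f(s)=\operatorname{sgn}(s)e^{-h(s)},\quad f(0)=0.$$
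The function $\Psi_B=f\circ T^{-1}$ is increasing and $C^1$ on $[-1/2,1/2]$. On $Q=[-1/4,1/4]^2$ define
$$G(x,y)=(\Psi_B(x),0)+\nabla\big(V(y)^2W(x,y)\big).$$
The Hessian of $V^2W$ is $\operatorname{diag}(V,1)\,H\operatorname{diag}(V,1)$, where
$$H=\begin{pmatrix}W_{xx}&2V'W_x+VW_{xy}\\2V'W_x+VW_{xy}&(V^2W)_{yy}\end{pmatrix}=\begin{pmatrix}2&4x\\4x&2+2x^2\end{pmatrix}+O(\epsilon_0)$$
is positive definite on $Q$. Thus $G$ is monotone. Its second component $V(2V'W+VW_y)$ vanishes only at the zero $y^*$ of $V$. So its only zero is $w^*=(B(0),y^*)$, which is $O(\epsilon_0)$.

Let $|w|$ be the Euclidean norm. Fix a semialgebraic $C^1$ function $\chi$ equal to $1$ for $|w|\le1/6$ and to $0$ for $|w|\ge1/5$. Set
$$F=\chi G+C_0\nabla\big(\max\{0,|w|^2-1/144\}^3\big).$$
The second term is monotone, and its Jacobian is uniformly positive definite for $|w|\ge1/6$. Hence $F$ is monotone for a large absolute constant $C_0$. It is $C^1$, definable in $\mathbb R_{\rm an,exp}$, and equal to $G$ near $w^*$. The solution set is convex and has $w^*$ as an isolated point, so it equals $\{w^*\}$.

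Evaluations outside $Q$ reveal nothing, so we may assume $w_i=(x_i,y_i)\in Q$. Starting from $(0,y,1+x^2)$, we modify the triple as the method runs. Each modification preserves $G$ and its Jacobian at all points already answered.

(2) *Keeping the points away from $V=0$.* Let $\epsilon_k=\epsilon_{k-1}^{7k}$. We maintain $|V(y_i)|\ge\epsilon_i$. If a new point has $|V(y_k)|<\epsilon_k$, then $|y_k-y_i|\ge\epsilon_{k-1}/4\ge\epsilon_{k-1}^2$ for $i<k$. In that case, before answering, add to $V$ the polynomial
$$2\epsilon_k\prod_{i<k}\Big(\frac{y-y_i}{y_k-y_i}\Big)^3.$$
Its modulus for $|y|<1/2$ is at most $2\epsilon_{k-1}^{k+6}\le2^{-k}\epsilon_0$. Earlier answers are preserved, and now $|V(y_k)|\ge\epsilon_k$.

(3) *Moving the solution.* Let $k$ be large, $d=1/\log k$, and $\gamma_k=\exp(-k/(\log k)^{1/4})$. We show that after the $k$th answer, $B(0)$ can be increased by $2\gamma_k$. The changes in $B$ and $W$ will be $o(1)$ in their norms, uniformly in the history.

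Let $s_i=T^{-1}(x_i)$. Apply Lemma 5.1 to those $|s_i|$ that are at least $d$, obtaining $B_k$. Put $\tilde B=B+2\gamma_kB_k$, so that $\|\tilde B-B\|_*=o(1)$. The difference $\Delta=\Psi_{\tilde B}-\Psi_B$ vanishes with its derivative at every $x_i$ with $|x_i-B(0)|\ge2d$.

Near $B(0)$ we use flatness. Let $x=T(s)$ with $0<|s|\le4d$, and write $h=h(s)$, so that $h\ge e^{k^3}$. On the complex disc of radius $h^{-2}$ about $s$, the map $T$ extends holomorphically with $|T'-1|\le1/2$, and $|h(\zeta)-h|\le1$. Hence $\Psi_B$ is holomorphic and bounded by $e^{1-h}$ on the disc of radius $h^{-2}/2$ about $x$. Cauchy's estimates give
$$|\Psi_B^{(j)}(x)|\le j!\,(2h^2)^je^{1-h}\le e^{-h/2}\qquad(j\le2k).$$
These derivatives extend continuously by $0$ at $s=0$. The same bounds hold for $\tilde B$.

Take a cutoff $\omega$ equal to $1$ for $|x-B(0)|\le2d$ and to $0$ for $|x-B(0)|\ge3d$, whose derivatives of order $j\le2k$ are at most $(Ck/d)^j$. The functions $\omega\Delta$ and $\Delta$ agree to first order at every $x_i$. The derivatives of $\omega\Delta$ up to order $2k$ are at most $\exp(-e^{k^3}/3)$.

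Let $a$ be the polynomial with $a(0)=0$ whose derivative is the Hermite interpolant of $-\omega\Delta$ at the distinct $x_i$, each taken twice. Newton's formula gives $|a|\le3\exp(-e^{k^3}/3)$ for $|x|<1/2$. Next let
$$\beta(y)=V(y)^{-2}\Big[1-\prod_{i\le k}\big(1-V(y)^2/V(y_i)^2\big)^3\Big].$$
This is a polynomial in $V$, and
$$|\beta|\le(1+\epsilon_k^{-2})^{3k}=\exp\big(e^{O(k\log k)}\big).$$
Therefore $\tilde W=W+a(x)\beta(y)$ differs from $W$ by $o(1)$.

Since $V^2\beta=1+O((y-y_i)^3)$, the change in $W$ adds $(a'(x),0)$ to $G$, to first order at each $w_i$. This cancels $(\Delta,0)$ there. So $(\tilde B,V,\tilde W)$ gives the same answers as $(B,V,W)$.

(4) *The limit.* Choose an infinite set $\mathcal K$ of large indices so sparse that the bounds on the changes in (3) sum to at most $\epsilon_0$, and
$$\sum_{l\in\mathcal K,\ l>k}2\gamma_l\le\gamma_k/2\qquad(k\in\mathcal K).$$
For $k\in\mathcal K$, perform (3) if the first coordinate of $\hat w_k$ is within $\gamma_k$ of $B(0)$. The triples converge to an admissible triple that reproduces every answer. For the resulting problem, $\|\hat w_k-w^*\|\ge\gamma_k/2$ for all $k\in\mathcal K$, and $\gamma_k^{1/k}\to1$. ∎

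**Corollary 5.3.** *For an o-minimal structure $\mathcal O$ containing $\mathbb R_{\rm an}$, the following are equivalent.*

1. *$\mathcal O$ is polynomially bounded.*
2. *There is a deterministic algorithm using values of $F$ and $\Pi_X$ with the following property. On every solvable $VI(X,F)$ with $X$ and continuous $F$ definable in $\mathcal O$, its estimate after $k$ evaluations is within $2^{-\varrho^k}$ of a fixed solution for large $k$, where $\varrho>1$ depends on the problem.*
3. *Some method has R-linearly convergent estimates on every uniquely solvable $VI([-1,1]^2,F)$ with $F$ monotone, $C^1$, and definable in $\mathcal O$.*

*Proof.* Corollary 4.3 shows that 1 implies 2, and 2 clearly implies 3. If $\mathcal O$ is not polynomially bounded, it defines the exponential function by Miller's theorem [11]. It then contains $\mathbb R_{\rm an,exp}$, and Theorem 5.2 excludes 3. ∎

## 6. Conclusion

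For continuous data definable in a polynomially bounded structure, solvability alone permits quadratic convergence at a bounded, problem-dependent cost per iteration. In every other o-minimal expansion of $\mathbb R_{\rm an}$, some further hypothesis, such as the nonsingularity assumed in [2], is needed even for linear convergence of the iterates. Two questions are left open here.

1. Can the exhaustive search in Step 2 be replaced by a practical scheme based on the nested Schröder steps of Lemma 3.2?
2. Theorem 5.2 concerns the distance to the solution. Can the *residual* be made to converge superlinearly for locally Lipschitz monotone problems in every o-minimal structure?

## References

[1] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611, 2022.

[2] C. B. Chua and L. T. K. Hien, *A superlinearly convergent smoothing Newton continuation algorithm for variational inequalities over definable sets*, SIAM J. Optim., 25 (2015), pp. 1034–1063.

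[3] M. Giusti, G. Lecerf, B. Salvy, and J.-C. Yakoubsohn, *On location and approximation of clusters of zeros of analytic functions*, Found. Comput. Math., 5 (2005), pp. 257–311.

[4] S. Hayashi, N. Yamashita, and M. Fukushima, *A combined smoothing and regularization method for monotone second-order cone complementarity problems*, SIAM J. Optim., 15 (2005), pp. 593–615.

[5] M. Karapetyants, V. Kolmogorov, and J. Zapata, *A superlinear arclength endgame for corank-one singular polynomial systems*, arXiv:2607.06329, 2026.

[6] C.-P. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[7] N. Levenberg and E. A. Poletsky, *Pluripolar hulls*, Michigan Math. J., 46 (1999), pp. 151–162.

[8] L. A. Levin, *Universal sequential search problems*, Probl. Inf. Transm., 9 (1973), pp. 265–266.

[9] A. Leykin, J. Verschelde, and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.

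[10] C. Miller, *Expansions of the real field with power functions*, Ann. Pure Appl. Logic, 68 (1994), pp. 79–94.

[11] C. Miller, *Exponentiation is hard to avoid*, Proc. Amer. Math. Soc., 122 (1994), pp. 257–259.

[12] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] E. Schröder, *Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen*, Math. Ann., 2 (1870), pp. 317–365.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, UK, 1998.

[16] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[17] L. van den Dries and P. Speissegger, *O-minimal preparation theorems*, in Model Theory and Applications, Quad. Mat. 11, Aracne, Rome, 2002, pp. 87–116.
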